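# Holographic short-term memory in networks of spiking neurons with slow pre-synaptic plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field models of short-term synaptic plasticity assign one or two synaptic variables to a neural population, which limits what the population can remember. Gast, Knösche and Schmidt showed that, for heterogeneous quadratic integrate-and-fire (QIF) neurons, these models describe post-synaptic rather than pre-synaptic plasticity. Here, we determine what a population with pre-synaptic plasticity remembers. We consider the infinite, noise-free, all-to-all coupled QIF network with Lorentzian heterogeneity, at any coupling below an explicit instability threshold. The depletion per spike and the recovery rate are both of order $\epsilon\to0$. For stimuli after which the fast dynamics relax sufficiently quickly, we derive exact equations for their order-$\epsilon$ effect on the response to a probe given after a delay of order $1/\epsilon$. Two such stimuli have the same effect for all probes if and only if the total inputs they evoke, regarded as Schrödinger potentials, have the same transmission coefficient. We deduce that any waveform of finite duration, scaled to small amplitude and preceded by a suitable reference pulse, is stored without loss. For weak stimuli and no recurrent coupling, a weak probe pulse replays a filtered copy of the waveform, forwards if the reference came first and backwards if it came last.

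## I. Short-Term Memory in Mean-Field Models of Spiking Neural Networks

The brain can retain a stimulus after the activity evoked by it has subsided. The synaptic theory of working memory attributes this to short-term plasticity (STP) [1], and experiments show that hidden memory states can be exposed by an unspecific probe [2]. Mean-field versions of the theory rest on the synapse model of [3]. In [6], this model was combined with the exact firing rate equations for quadratic integrate-and-fire (QIF) neurons [4,5]. In such descriptions, a population carries only a few synaptic variables. Different items, and their order in time, are accordingly stored across different pre-wired populations [1,6,7].

Gast, Knösche and Schmidt [8] pointed out that these equations are exact for post-synaptic STP, where all synapses are driven by the population rate. They are not exact for pre-synaptic STP, where each terminal is driven by its own neuron. That study found broad distributions of the synaptic variables and proposed a multi-population and an adiabatic approximation, but left an exact treatment open. Since then, exact equations have been found for a neuron-specific adaptation that is not driven by spikes [9], and a local stability criterion has been proved for homogeneous stochastic neurons with depression [10]. To our knowledge, it has not been determined what the pre-synaptic variables of a QIF network record, or how much of it a macroscopic measurement can retrieve.

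Here, we answer both questions for the infinite network of [8] with slow depression, started in a stable asynchronous state. For stimuli after which the fast dynamics relax, in a sense made precise below, we find the following.

1. The leading-order memory obeys closed linear equations, which are exact in the slow limit (Theorem 1).
2. What can be retrieved is precisely the transmission coefficient of a Schrödinger operator whose potential is the total input (Theorem 2).
3. A weak waveform that follows a dominant reference pulse of suitable size is uniquely determined by this memory (Theorem 3).
4. Without recurrent coupling, and to leading order in the amplitudes, a probe pulse replays a filtered copy of the waveform (Theorem 4).

Thus, a single population without structured connectivity can store an entire function of time. The mean-field state of its post-synaptic counterpart consists of three numbers.

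The principle of storing a signal in the gains of a bank of resonators goes back to Longuet-Higgins [11], and it underlies optical storage by photon echoes [12]. We show that the standard spiking model implements it, and we identify its nonlinear, recurrent form. Echoes also occur in Kuramoto populations [13]. There, they are stored in the phases and appear at times fixed by the stimuli, whereas here the phases are forgotten and the time of recall is free. Interval selectivity through STP was studied by simulation in [14].

We use classical tools of spectral theory: Weyl functions and rotation numbers [15], the spectral shift function [16], scattering theory [17], and inverse and phase-retrieval arguments [18,19]. Our stability argument follows the Volterra approach to Landau damping [20]. In the next section, we define the model. This is followed by estimates for single neurons and for the population, and then by the four theorems.

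## II. QIF Networks with Slow Pre-Synaptic Depression

We consider the network of [8] with depressing synapses, directly in the limit of infinitely many neurons. In units of the membrane time constant, each neuron obeys

$$
\begin{aligned}
\dot V&=V^2+\eta+q(t), & q&=I+J(R-R_0),\\
\dot X&=\epsilon(1-X)-a\epsilon X^-S, & R&=\langle X^-S\rangle .
\end{aligned}\tag{1}
$$

A neuron spikes when $V$ reaches $+\infty$ and is then reset to $-\infty$. Its spike train is $S$, and $X^-$ is its synaptic resource just before a spike. Brackets denote the population average, so $R$ is the effective output, called $r_{\rm eff}$ in [8]. Its stationary value is $R_0$.

The excitability $\eta$ includes the stationary recurrent input $JR_0$. It has a Lorentzian density $g$ with center $\bar\eta$ and half-width $\Delta>0$. We fix $a>0$, $J$, $\bar\eta$ and $\Delta$, and let $\epsilon\to0$. The values $\alpha=0.04$, $\tau_x=50$ used in [8] correspond to $a=2$, $\epsilon=0.02$.

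For $t<0$, the network is asynchronous. Neurons with $\eta<0$ rest at $V=-\sqrt{-\eta}$ with $X=1$. Neurons with $\eta>0$ follow their periodic orbit in $(V,X)$ with uniformly distributed phase. The stationary rate and the limit of the stationary resource are

$$
r_\eta=\frac{\sqrt{\max(\eta,0)}}{\pi},\qquad x_\eta=\frac1{1+ar_\eta}.
$$

An *input* is a bounded real function plus finitely many Dirac pulses, vanishing for $t<0$. A pulse $c\delta$ shifts every $V$ by $c$. We write

$$
\|q\|_t=\int_{(t-1,t]}|q|,\qquad \|q\|_*=\sup_{t\ge0}(1+t)^{5/2}\|q\|_t,\qquad Q(t)=\int_{[0,t]}|q| .
$$

Constants $C,\gamma>0$ may change from line to line and never depend on $\epsilon$.

Let $n_q(\eta,dt)$ be the mean spike train of the neurons with excitability $\eta$ under the total input $q$. Fixing $X=x_\eta$ gives the *frozen network*

$$
q=I+JF[q],\qquad F[q](t)\,dt=\int g(\eta)x_\eta\big(n_q(\eta,dt)-r_\eta dt\big)d\eta. \tag{2}
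$$

We denote its solution by $q^I$. Section V shows that its asynchronous state is linearly stable exactly when $J<J_c$, where

$$
\frac1{J_c}=\frac1\pi\int_0^\infty\frac{g(k^2)}{1+ak/\pi}\,dk . \tag{3}
$$

We call an input $f$ an *admissible sample* if $\|f\|_*$ and $\|q^f\|_*$ are finite. For $J<J_c$, all sufficiently weak samples are admissible. Any given sample of finite duration is admissible at sufficiently weak coupling (Lemma 4).

A memory trial consists of a sample $f$ and a probe $p$, which may be any input, given after a delay $D=\sigma/\epsilon$. Thus $I=f+p(\cdot-D)$. A control trial, marked by the superscript $\mathrm c$, omits the sample. Two problems have to be solved: (a) finding the limit of $(R-R^{\rm c})/\epsilon$ around time $D$, and (b) deciding what this limit reveals about $f$. Sections III–VI address (a), and Sections VII and VIII address (b).

## III. Spike Counts and Microscopic STP

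For $\lambda>0$, the substitution $V=-\lambda\cot\varphi$ gives

$$
\dot\varphi=\lambda\cos^2\varphi+\lambda^{-1}(\eta+q)\sin^2\varphi ,
$$

with spikes at $\varphi\in\pi\mathbb Z$. Here and below, pulses are treated as limits of narrow bounded inputs, which affects none of the estimates. Put $\rho=|\eta|^{1/2}$. On an interval of length $L$ on which $\int|q|=Q$, the number $N$ of spikes satisfies

$$
N\le1+\rho L+\sqrt{LQ},\qquad |N-r_\eta L|\le1+Q/\rho . \tag{4}
$$

The first bound follows by optimizing over $\lambda$. For the second, take $\lambda=\rho$. If $\eta>0$, then $\dot\varphi=\rho+(q/\rho)\sin^2\varphi$. If $\eta<0$, the unforced velocity $\rho\cos2\varphi$ is non-positive on an arc of length $\pi/2$, which must be crossed between any two spikes.

Since $0\le X\le1$, the first bound gives $\|q\|_t\le\|I\|_t+|J|(C+\|q\|_t^{1/2})$. Hence, in both the plastic and the frozen network,

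$$
\|q\|_t\le K\quad\text{for all }t, \tag{5}
$$

with $K$ independent of $\epsilon$.

Let $N(s,t)$ count the spikes in $(s,t]$. The equation for $X$ has the solution

$$
X(t)=\int_0^\infty e^{-s}(1-a\epsilon)^{N(t-s/\epsilon,\,t)}\,ds .
$$

Comparing this with $x_\eta=\int_0^\infty e^{-s-ar_\eta s}ds$ and using (4), we obtain

$$
|X(t)-x_\eta|\le C\epsilon\big(1+Q(t)/\rho\big). \tag{6}
$$

Let $\mathcal E$ be the deviation of $\langle(X^--x_\eta)S\rangle$ from its stationary value. The function $(1+\rho)(1+1/\rho)$ is integrable against $g$, so (4)–(6) yield

$$
R-R_0=F[q]+\mathcal E,\qquad \|\mathcal E\|_t\le C\epsilon\big(1+Q(t)\big). \tag{7}
$$

The memory will be found in $\mathcal E$. We therefore need to control $F$ with errors smaller than $\epsilon$.

## IV. An Exact Multi-Population Representation

For $\operatorname{Im}z\ge0$, let $k=\sqrt z$ lie in the closed first quadrant, and put $\rho=|k|$. Define

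$$
\ddot\psi+(z+q)\psi=0,\quad \psi=e^{-ikt}\ \text{ for }t<0,\qquad m=-\dot\psi/\psi,\quad u=m-ik. \tag{8}
$$

Then $\dot m=m^2+z+q$. For $\operatorname{Im}z>0$ we have $\operatorname{Im}m>0$, and this is the firing rate equation of [5] for a Lorentzian with center $\operatorname{Re}z$ and half-width $\operatorname{Im}z$.

**Lemma 1.** *For $\operatorname{Im}z>0$,*

$$
\int_s^t\operatorname{Im}m\,dt'=\int\frac{\operatorname{Im}z}{|\eta-z|^2}\,n_q\big(\eta,(s,t]\big)\,d\eta . \tag{9}
$$

*Moreover, there is a complex measure $\nu$, independent of $q$, such that*

$$
F[q](t)=\operatorname{Im}\int u(z,t)\,\nu(dz). \tag{10}
$$

*It consists of an atom at $z_0=\bar\eta+i\Delta$ and a density on a ray in the open upper half-plane, on which $|\nu|\le C\min(\rho^2,\rho^{-3})\,d\rho$.*

*Proof.* The function $\psi$ is entire in $k$ and does not vanish for $\operatorname{Im}z>0$ or $z>0$. Also, $e^{ikt}\psi\to1$ as $z\to\infty$, locally uniformly in $t$. Hence $U(z)=\int_s^tu\,dt'$ is analytic and vanishes at infinity. It is continuous up to the real axis, except at finitely many logarithmic singularities, and its imaginary part is bounded.

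For $\eta>0$, the neurons are $V=-\dot\phi/\phi$ with $\phi=\operatorname{Re}(e^{i\theta}\psi)$ and $\theta$ uniform. For $\eta<0$, the same holds with $\phi=\psi$. Spikes are the zeros of $\phi$. In both cases, their mean number is the decrease of $\arg\psi(\eta+i0,\cdot)$ divided by $\pi$. Thus

$$
\operatorname{Im}U(\eta+i0)=\pi\big[n_q(\eta,(s,t])-r_\eta(t-s)\big].
$$

Poisson's formula now gives (9).

Choose a ray from $0$ whose argument lies between $\arg z_0$ and $\pi$. In $\int gx_\eta U\,d\eta$, rotate both real half-axes onto this ray. The weight $x_\eta$ continues from the positive half-axis as $x(z)=(1+a\sqrt z/\pi)^{-1}$, and from the negative half-axis as $1$. The residue theorem gives (10) with

$$
\pi\nu=x(z_0)\delta_{z_0}+g(z)\big(x(z)-1\big)\,dz\big|_{\rm ray}.
$$

The exchange of the $z$ and $t$ integrals is justified by (13) below, which uses only (9). ∎

The frozen network is thus a superposition of Lorentzian populations, an exact counterpart of the approximation in [8]. The populations near $z=0$, which represent neurons close to threshold, are only weakly damped. The following estimates control them.

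On the support of $\nu$, both $\operatorname{Re}k$ and $\operatorname{Im}k$ are comparable to $\rho$. Assume (5). From (8),

$$
\Pi(t):=|\psi(t)|^2\operatorname{Im}m(t)=\operatorname{Im}z\int_{-\infty}^t|\psi|^2 .
$$

Thus $\dot\Pi/\Pi=\operatorname{Im}z/\operatorname{Im}m$. By (4) and (9), $\int_s^t\operatorname{Im}m\le C(1+\rho L+\sqrt{LQ})$, where $L=t-s$ and $Q=\int_s^t|q|$. Jensen's inequality then gives

$$
\frac{\Pi(s)}{\Pi(t)}\le\exp\Big(-\frac{\gamma\rho^2L^2}{1+\rho L+\sqrt{LQ}}\Big). \tag{11}
$$

On an interval of length $\ell=\gamma/(1+\rho)$, with $\gamma$ small, $\dot\psi$ varies by at most $(\rho^2\ell+K)\sup|\psi|\le\sup|\psi|/(10\ell)$. Comparison with an affine function therefore gives

$$
\sup_{[t-1,t]}\Big(|\psi|^2+\frac{|\dot\psi|^2}{(1+\rho)^2}\Big)\le C(1+\rho)\int_{t-1}^t|\psi|^2 . \tag{12}
$$

Together with $\|\operatorname{Im}m\|_t\le C(1+\rho)$, this implies

$$
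|m|^2\le C(1+\rho)^3\rho^{-2}\operatorname{Im}m,\qquad \|m\|_t\le C(1+\rho)^2/\rho . \tag{13}
$$

In particular, the population rate $\operatorname{Im}m(z_0,t)/\pi$ is bounded, and so are $R$ and $F[q]$.

**Lemma 2.** *Let $q_1,q_2$ satisfy (5). There is a function $\kappa$ with $\|\kappa\|_t\le C$ for all $t$ such that*

$$
|F[q_1]-F[q_2]|(t)\le\kappa(t)\sup_{s\le t}\|q_1-q_2\|_s . \tag{14}
$$

*If $q_1=q_2$ on $(t-L-1,t]$ with $L\ge1$, and $\int|q_1|\le K$ on this interval, then*

$$
\|F[q_1]-F[q_2]\|_t\le CL^{-4/3}. \tag{15}
$$

*Proof.* Subtracting the two Riccati equations gives

$$
(m_1-m_2)(t)=\int_{-\infty}^t\frac{\psi_1(s)\psi_2(s)}{\psi_1(t)\psi_2(t)}\,(q_1-q_2)(s)\,ds . \tag{16}
$$

Suppose that $q_1=q_2$ on $(s,t]$, where $s=t$ is allowed. Splitting the integral into unit intervals, and using (12) and the Cauchy–Schwarz inequality, we find

$$
|m_1-m_2|(t)\le C\,\frac{1+\rho}{\rho^2}\prod_{j=1}^2\Big(\operatorname{Im}m_j(t)\frac{\Pi_j(s)}{\Pi_j(t)}\Big)^{1/2}\sup_{s'\le s}\|q_1-q_2\|_{s'} . \tag{17}
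$$

Since $(1+\rho)^2/\rho^2$ is $|\nu|$-integrable, the case $s=t$ proves (14). For (15), the range $\rho\ge L^{-2/3}$ contributes at most $Ce^{-\gamma L^{1/6}}$, by (11) and (17). By (13), the remaining range contributes at most $C\int_0^{L^{-2/3}}\rho\,d\rho$. ∎

The bound (14) holds, with the same proof, for the linearization

$$
(F'[q]d)(t)=\operatorname{Im}\int\nu(dz)\int_{-\infty}^t\frac{\psi(s)^2}{\psi(t)^2}\,d(s)\,ds .
$$

Here $d$ may be any real measure on $\mathbb R$ with $\sup_{s\le t}\|d\|_s<\infty$. For $q=0$, this is convolution with the causal kernel

$$
G(t)=\operatorname{Im}\int e^{2ikt}\nu(dz)=\frac1\pi\int_0^\infty gx_\eta\sin(2\sqrt\eta\,t)\,d\eta,\qquad |G(t)|\le\frac{C}{(1+t)^{3}}. \tag{18}
$$

Solutions of (1) and (2) exist for all time. To see this, delay the feedback by a small time and solve step by step. The feedback is bounded uniformly in the delay, so it has a weak-* limit as the delay vanishes. Spike times are simple zeros of solutions of a linear equation and therefore converge, and (4) allows passage to the limit in the average.

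By (7), (14) and Gronwall's inequality, $q^I$ is unique, and every solution of (1) satisfies

$$
\int_0^T|q-q^I|\le C_T\,\epsilon . \tag{19}
$$

All statements below hold for every solution of (1).

**Lemma 3.** *Let $L\ge1$ and $Q=Q(t-L)$, and suppose that $\|q\|_s\le\beta$ for $s\in(t-L,t]$. If $\beta+\min(Q,1/L)$ is sufficiently small, then*

$$
|F[q]-G*q|(t)\le C\big(\beta^{3/2}+QL^{-3}\big).
$$

*Proof.* Put $\zeta=(m-ik)/(m+ik)$. Since $|m+ik|\ge\operatorname{Re}k$, we have $|\zeta|\le C$ for every input. Moreover,

$$
\dot\zeta=2ik\zeta+\frac{q}{2ik}(1-\zeta)^2,\qquad u=\frac{2ik\zeta}{1-\zeta}. \tag{20}
$$

With $\theta=\beta(1+\rho)/\rho^2$, variation of constants gives

$$
|\zeta(s)|\le C\big(\min(1,Q/\rho)\,e^{-\gamma\rho(s-t+L)}+\theta\big),\qquad t-L\le s\le t .
$$

Set $\rho_1=\Lambda(\sqrt\beta+\min(Q,1/L))$. For a large fixed $\Lambda$, we have $|\zeta(t)|\le1/2$ and $\theta\le1$ whenever $\rho\ge\rho_1$. The smallness assumption ensures that $\rho_1<\min(1,|z_0|^{1/2})$.

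Let $u_{\rm lin}(t)=\int_{-\infty}^te^{2ik(t-s)}q\,ds$. For $\rho\ge\rho_1$,

$$
|u-u_{\rm lin}|=\Big|\frac{2ik\zeta^2}{1-\zeta}+\int_{-\infty}^te^{2ik(t-s)}(\zeta^2-2\zeta)q\,ds\Big|\le C\big(\rho\theta^2+Qe^{-\gamma\rho L}\big).
$$

Integration against $|\nu|$ gives at most $C(\beta^2|\log\beta|+QL^{-3})$.

For $\rho<\rho_1$, we use that $m(\cdot,t)$ maps the upper half-plane into itself. At $\rho=\rho_1$ we know that $|m|\le C\rho_1$. The Schwarz–Pick lemma then gives $|m|\le C\rho_1^3/\rho^2$ on the ray. Also, $|u_{\rm lin}|\le Qe^{-\gamma\rho L}+C\beta/\rho$. This range therefore contributes at most $C(\rho_1^4+QL^{-3})$, and $\rho_1^4\le C(\beta^2+QL^{-3})$. ∎

## V. Relaxation to the Asynchronous State

The Laplace transform of (18) is

$$
\hat G(\lambda)=\int_0^\infty\frac{2g(\eta)x_\eta r_\eta}{\lambda^2+4\eta}\,d\eta .
$$

In $\operatorname{Re}\lambda\ge0$, it is real only for real $\lambda$. On the imaginary axis, this follows from Plemelj's formula and $g>0$. On the real half-axis, $\hat G$ decreases from $1/J_c$ to $0$. Hence $1-J\hat G$ has no zero in $\operatorname{Re}\lambda\ge0$ exactly when $J<J_c$. We assume this from now on.

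The Paley–Wiener theorem [21] states that, for an integrable causal kernel, the absence of such zeros yields a causal $H\in L^1$ with $(\delta-JG)*(\delta+H)=\delta$. This $H$ is bounded because $G$ is. Multiplication by $t$ is a derivation for convolution, so

$$
tH=J(tG)*(\delta+H)*(\delta+H).
$$

Multiplying twice more expresses $t^3H$ as a sum of convolutions of one bounded function with finite measures. Therefore $|H(t)|\le C(1+t)^{-3}$. In particular, convolution with $G$ or $H$ is bounded in $\|\cdot\|_*$.

**Lemma 4.** *If $J<J_c$ and $\|f\|_*$ is sufficiently small, then $f$ is admissible and*

$$
\|q^f-f-H*f\|_*\le C\|f\|_*^{13/12}. \tag{21}
$$

*Any given $f$ with $\|f\|_*<\infty$ is admissible for all sufficiently small $|J|$.*

*Proof.* Let $\theta=\|q\|_*$ be small. Lemma 3 with $L=t+1$ bounds $|F[q]-G*q|$ by $C\theta^{3/2}$. For $t\ge2$, the choice $L=t/2$ gives $C\theta t^{-3}$. Their geometric mean with weights $1/6$ and $5/6$ yields

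$$
\|F[q]-G*q\|_*\le C\theta^{13/12}.
$$

Now write (2) as $q=(\delta+H)*\big(f+J(F[q]-G*q)\big)$. By causality, the estimate applies on each interval $[0,t]$. The weighted norm of the bounded function $q^f-f$ on $[0,t]$ is continuous in $t$ and starts at zero. It therefore remains $O(\|f\|_*)$, which proves (21).

For the second claim, Lemma 3 with $L=t/2$ at large times, and the boundedness of $F$ at earlier times, show that $\|F[q]\|_*$ is bounded when $\|q\|_*$ is. The same continuity argument then applies to $q=f+JF[q]$. ∎

## VI. Exact Mean-Field Equations for the Memory

We first describe what a sample does to individual neurons. For $\eta=k^2>0$, use the phase of Section III with $\lambda=k$, and put $\Psi=\varphi-kt$. Then

$$
\dot\Psi=\frac q{2k}\big(1-\cos(2kt+2\Psi)\big). \tag{22}
$$

Under $q^f$, the total change $\Theta$ of $\Psi$ is finite. We define $\xi(\eta)$ as the mean of $\Theta/\pi$ over the initial phase. For $\eta<0$, we define $\xi(\eta)$ as the number of spikes fired under $q^f$. In both cases, $\xi$ measures the extra spikes due to the sample, and $|\xi|\le1+C/\rho$.

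Next, define

$$
A_f(k)=\lim_{t\to\infty}e^{ikt}\psi(t),\qquad \operatorname{Im}k>0,
$$

with $\psi$ given by (8) for $q=q^f$. This function is analytic and tends to $1$ at infinity. Its reciprocal is the *transmission coefficient* of $-\partial_t^2-q^f$ [17]. For $\operatorname{Im}z>0$, we have $\log A_f=-\int_0^\infty u\,dt$, and

$$
-\operatorname{Im}\log A_f(\sqrt z)=\int\frac{\operatorname{Im}z}{|\eta-z|^2}\,\xi(\eta)\,d\eta . \tag{23}
$$

To prove (23), subtract the stationary version of (9) and let $t\to\infty$, using (4) for domination. For $\eta>0$, the quantity $N(0,t)-r_\eta t$ differs from the change of $\Psi/\pi$ by the fractional parts of the initial and final values of $\varphi/\pi$. The initial phase is uniform. The final phase becomes uniform after integration over $k$, by the Riemann–Lebesgue lemma. The two contributions therefore cancel.

By (23), $\xi$ and $A_f$ determine each other. In spectral terms, $\xi$ is the spectral shift function [16], up to sign.

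The subsequent evolution of the synapses will be described by

$$
\partial_\sigma y=-(1+ar_\eta)\,y-ax_\eta r'_\eta\,b(\sigma),\qquad y(\eta,0)=-ax_\eta\,\xi(\eta), \tag{24a}
$$

$$
b(\sigma)=\frac J{1-J/J_c}\int g\,r_\eta\,y(\eta,\sigma)\,d\eta , \tag{24b}
$$

where $r'_\eta=dr_\eta/d\eta$. On $L^1(g(1+r_\eta)d\eta)$, this is a bounded rank-one perturbation of multiplication by $-(1+ar_\eta)$. Bounded perturbations preserve analyticity, so (24) defines an analytic semigroup.

**Theorem 1.** *Let $J<J_c$ and $\sigma>0$, let $f$ be an admissible sample, and let $p$ be any probe. As $\epsilon\to0$,*

$$
\epsilon^{-1}(R-R^{\rm c})(\sigma/\epsilon+\cdot)\longrightarrow M
$$

*when tested against continuous functions of compact support. The memory signal $M$ is the unique measure with $\sup_{s\le t}\|M\|_s<\infty$ for all $t$ that satisfies*

$$
M=JF'[q^p]M+\int g(\eta)\,y(\eta,\sigma)\,n_{q^p}(\eta,\cdot)\,d\eta . \tag{25}
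$$

*Proof.* For $t<0$, equation (25) reads $M=JG*M+\int gr_\eta y\,d\eta$. Convolution with $\delta+H$ shows that its only solution there is the constant

$$
M=(1-J/J_c)^{-1}\int gr_\eta y\,d\eta . \tag{26}
$$

For $t\ge0$, uniqueness follows from (14) and Gronwall's inequality. We prove convergence, and thereby existence, in four steps.

*Step 1: the network stays close to its asynchronous state.* We claim that

$$
\|q\|_t\le C_0\big((1+t)^{-5/2}+\epsilon\big),\qquad 0\le t<D. \tag{27}
$$

Suppose that this holds up to some time $t$, and put

$$
w=q-JG*q=f+J\mathcal E+J(F[q]-G*q).
$$

Choose $T$ beyond the last pulse of $f$ and large in terms of $C_0$. For small $\epsilon$ and $T\le s\le t$, Lemma 3 with $L=s/2$ gives

$$
|F[q]-G*q|(s)\le CC_0^{3/2}(s^{-5/2}+\epsilon)^{3/2}+CC_0(1+\epsilon s)s^{-3}\le s^{-5/2}+\epsilon .
$$

On $[0,T+1]$, (19) shows that $w$ converges to $q^f-JG*q^f$, whose weighted norm is finite. Together with (7), we obtain for small $\epsilon$

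$$
\|w\|_s\le C\big((1+s)^{-5/2}+\epsilon+\epsilon Q(s)\big),\qquad s\le t,
$$

with $C$ independent of $C_0$. The same type of bound holds for $q=w+H*w$.

Summing over unit intervals and using $\epsilon t\le\sigma$, the discrete Gronwall inequality bounds $Q(t)$ independently of $C_0$. Hence (27) holds up to $t$ with a constant $C_1$ that is independent of $C_0$. Take $C_0>\max(C_1,\|q^f\|_*)$. Then (27) holds on $[0,T+1]$ for small $\epsilon$, and continuity extends it to all $t<D$. In particular, $Q$ is bounded throughout the delay.

*Step 2: the synapses remember and the phases forget.* By (27), along a subsequence, the measures $\epsilon^{-1}q(\sigma'/\epsilon)d\sigma'$ converge weakly on $(0,\sigma)$ to $b(\sigma')d\sigma'$ with $b$ bounded. For now, let $y$ solve (24a) with this $b$. Fix $W>0$ and put $t_\epsilon=D-W$.

Consider a neuron with $\eta=k^2>0$ and initial phase $\varphi_0$. Up to a fixed time $T$, its phase converges to the phase under $q^f$. Between $T$ and $\sigma_0/\epsilon$, the variation of $\Psi$ is at most $C(T^{-3/2}+\sigma_0)/k$.

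Divide the remaining time into $j$ equal blocks. On each block, $\int|q|\le C/j$ for small $\epsilon$, so $\Psi$ varies by at most $C/(jk)$. The cosine term in (22) therefore contributes at most

$$
\frac{C}{jk^2}+\frac1k\sum_{\rm blocks}\Big|\int_{\rm block}q\,e^{2ikt}dt\Big| .
$$

Each block integral tends to zero in measure with respect to $k$. Indeed, $\|q\|_t\le C\epsilon$ on the block, and so

$$
\int_{\mathbb R} e^{-k^2}\Big|\int_{\rm block}q\,e^{2ikt}dt\Big|^2dk=\sqrt\pi\iint_{{\rm block}^2} e^{-(t-s)^2}q(t)q(s)\,dt\,ds\le C\epsilon .
$$

Let $\epsilon\to0$, and then $j,T\to\infty$ and $\sigma_0\to0$. We obtain, in probability over the population,

$$
\Psi(t_\epsilon)\to\varphi_0+\Theta+\frac1{2k}\int_0^\sigma b . \tag{28}
$$

The same holds at every earlier positive slow time. Since $\varphi=kt+\Psi$, the Riemann–Lebesgue lemma shows that $\varphi(t_\epsilon)$ becomes uniform modulo $\pi$ and independent of $(\eta,\varphi_0)$.

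Let $X_{\rm per}(\varphi)$ be the resource on the unperturbed periodic orbit, and put $Z=(X-X_{\rm per}(\varphi))/\epsilon$. At each spike, $Z$ is multiplied by $1-a\epsilon$. Between spikes,

$$
\dot Z=-\epsilon Z-k^{-1}(1-X_{\rm per})\dot\Psi . \tag{29}
$$

By (6), $k^{-1}(1-X_{\rm per})\to ax_\eta/\pi$. By (4), the propagator $e^{-\epsilon(t-s)}(1-a\epsilon)^{N(s,t)}$ differs from $e^{-(1+ar_\eta)\epsilon(t-s)}$ by $o(1)$, uniformly over the delay. Since $\Psi$ has bounded variation, (28) and an integration by parts give

$$
Z(t_\epsilon)\to-\frac{ax_\eta}\pi\Big(e^{-(1+ar_\eta)\sigma}\Theta+\frac1{2k}\int_0^\sigma e^{-(1+ar_\eta)(\sigma-\sigma')}b(\sigma')\,d\sigma'\Big).
$$

The mean of this limit over $\varphi_0$ is $y(\eta,\sigma)$.

For $\eta=-\rho^2<0$, put $Z=(X-1)/\epsilon$. Outside the countable set where $A_f(i\rho)=0$, the neuron driven by $q^f$ fires $\xi$ times and returns to its stable rest state. By (19) and (27), the neuron in the plastic network does the same and stays near rest. Hence $V(t_\epsilon)\to-\rho$ and $Z(t_\epsilon)\to-a\xi e^{-\sigma}=y(\eta,\sigma)$.

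*Step 3: the response to the probe.* Let $\tilde q$ be $q$ with its part before $D/2$ deleted. Shift the origin of time to $D$, and write

$$
M_\epsilon=\frac{R-R^{\rm c}}\epsilon=\frac{F[q]-F[\tilde q]}\epsilon+\frac{F[\tilde q]-F[q^{\rm c}]}\epsilon+\frac{\mathcal E-\mathcal E^{\rm c}}\epsilon . \tag{30}
$$

By (15), the first term is $O(\epsilon^{1/3})$ in $L^1[-W,W]$. By (7), the third is bounded in $\|\cdot\|_t$ for $t\le W$.

Put $d_\epsilon=(\tilde q-q^{\rm c})/\epsilon$. By (27), $\|d_\epsilon\|_t\le C$ for $t<0$. On bounded intervals, $d_\epsilon=JM_\epsilon+o(1)$, because the tail of $f$ is $O(\epsilon^{5/2})$ there. Thus (14) and Gronwall's inequality bound $\|d_\epsilon\|_t$ for all $t\le W$. It follows that $q$ and $q^{\rm c}$ both converge to $q^p$ on bounded intervals. Along a further subsequence, $M_\epsilon\to M$ and $d_\epsilon\to JM$ weakly, and $M$ has the required bound.

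For the second term of (30), we use (16). At fixed $z$, its kernel converges locally uniformly to the kernel of $F'[q^p]$. By (11)–(13), it decays exponentially in $t-s$, uniformly in $\epsilon$. After testing in $t$, (17) supplies a $|\nu|$-integrable majorant. The second term therefore converges weakly to $JF'[q^p]M$.

For the third term, take a test function $\chi$ supported in $(-W,W)$. We must compare between the two trials the quantity

$$
\Big\langle\sum_j\chi(t_j)\,\frac{X(t_j^-)-x_\eta}{\epsilon}\Big\rangle ,
$$

where $t_j$ are the spike times. The sum is bounded by the integrable function $C(1+\rho)(1+1/\rho)$. For $\eta>0$, (29) gives

$$
\frac{X(t_j^-)-x_\eta}\epsilon=\frac{X^-_{\rm per}-x_\eta}\epsilon-\frac{ax_\eta}\pi\big(\Psi(t_j)-\Psi(-W)\big)+Z(-W)+o(1).
$$

Here $X^-_{\rm per}=(e^{\epsilon/r_\eta}-1)/(e^{\epsilon/r_\eta}-1+a\epsilon)$, so the first quotient on the right has a limit. For $\eta<0$, the first two terms are replaced by $-a$ times the number of earlier spikes in the window.

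At fixed $\eta$, the spike times and these first two terms depend continuously on the phase at $-W$ and on the input in the window. The limiting input is the same in both trials. By Step 2, so is the limiting law of the phase. Their contributions therefore cancel.

The remaining term $Z(-W)$ vanishes in the control trial. In the memory trial, its limit has conditional mean $y(\eta,\sigma)$ and, given $\eta$, is independent of the phase. Thus, the third term of (30) converges to the source term in (25).

*Step 4: identification of $b$.* Apply Steps 2 and 3 at any $\sigma'\in(0,\sigma)$, where no probe is present. By (26), $\epsilon^{-1}q(\sigma'/\epsilon+\cdot)$ converges weakly to the constant on the right of (24b). Averaging over $\sigma'$, with (27) for domination, shows that this constant equals $b(\sigma')$ almost everywhere. Hence $(y,b)$ is the unique solution of (24). All subsequences therefore have the same limit. ∎

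## VII. The Content of the Memory

We call two samples *distinguishable at delay $\sigma$* if some probe gives them different memory signals $M$.

**Theorem 2.** *Let $J<J_c$ and $\sigma>0$. Two admissible samples $f_1,f_2$ are distinguishable at delay $\sigma$ if and only if $A_{f_1}\ne A_{f_2}$.*

*Proof.* If $A_{f_1}=A_{f_2}$, then (23)–(25) give the same $\xi$, $y$ and $M$.

Conversely, suppose that all probes give the same signal, and put $w=g\cdot(y_1-y_2)(\cdot,\sigma)$. By (25), $\int w\,n_{q^p}(\eta,\cdot)\,d\eta=0$ for every $p$.

For $\lambda\in\mathbb R$, let $q=\lambda\mathbf 1_{t\ge0}$. The probe $p=q-JF[q]$ has $q^p=q$. Under this input, $n_q(\eta,(0,t])/t\to r_{\eta+\lambda}$. By (4) and dominated convergence,

$$
\int w(\eta)\,(\eta+\lambda)_+^{1/2}\,d\eta=0\quad\text{for all }\lambda .
$$

Differentiate in $\lambda$, multiply by $(\lambda_0-\lambda)_+^{-1/2}$ and integrate. This gives $\int_{-\lambda_0}^\infty w\,d\eta=0$ for all $\lambda_0$, so $w=0$.

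Thus $y_1-y_2$ vanishes at $\sigma$ and at all later times. By analyticity of the semigroup, it vanishes at all positive times, and by continuity also at time zero. Hence $\xi_1=\xi_2$, and (23) gives $A_{f_1}=A_{f_2}$. ∎

Some information is lost. For example, transmission through a potential is the same from both sides. At $J=0$, a sample of finite duration therefore cannot be distinguished from its time reverse. As in holography, a reference signal removes the ambiguity.

**Theorem 3.** *Let $J<J_c$ and $T>0$. For a fixed $c\ne0$, consider the samples*

$$
f=c(\delta+v),\qquad v\ \text{bounded and supported in }[0,T],\qquad \int|v|\le\tfrac12 .
$$

*There is $c_0>0$ such that, if $|c|\le c_0$, all these samples are admissible and any two different ones are distinguishable at every delay $\sigma>0$. For $J=0$, the same holds for any $c\neq0$ among the samples that also satisfy $|c|\int t|v|\,dt\le1/4$.*

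*Proof.* Admissibility follows from Lemma 4, or is immediate if $J=0$. By Theorem 2, it suffices to recover $f$ from $A=A_f$.

Write $q=q^f$ and $\mu=\int t|q|\,dt$. For $\operatorname{Im}k\ge0$, let $\phi$ be the Jost solution

$$
\phi(t)=e^{ikt}+\int_t^\infty\frac{\sin k(t-s)}k\,q(s)\phi(s)\,ds .
$$

Iteration gives $|e^{-ikt}\phi-1|\le e^\mu-1$ for $t\ge0$. For $t<0$,

$$
\phi=Ae^{ikt}-\frac{B}{2ik}e^{-ikt},\qquad B(k)=\int e^{iks}q(s)\phi(s)\,ds . \tag{31}
$$

Here, the first coefficient is identified by the Wronskian of $\phi$ and $\psi$. For real $k\neq0$, the Wronskian of $\phi$ and $\bar\phi$ gives

$$
|B|^2=4k^2(|A|^2-1). \tag{32}
$$

The function $B$ is analytic in the upper half-plane, and bounded and continuous on its closure. It tends to $c$ as $k\to i\infty$. By (21), uniformly in $k$ and $v$,

$$
B(k)=c\,\frac{1+\hat v(-2ik)}{1-J\hat G(-2ik)}+O(|c|^{13/12}).
$$

Since $|\hat v|\le1/2$ and $\hat G$ is bounded, $B$ is bounded away from zero for small $|c|$. In the case $J=0$, the same follows from $|B/c-1|\le\frac32e^{1/4}-1<1$.

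Thus $\log|B|$ is a bounded harmonic function, and (32) determines it. The limit $c$ fixes the remaining constant phase of $B$. By (31), we then know $\phi(0)$ and $\dot\phi(0^+)=\dot\phi(0^-)-c\phi(0)$.

Their ratio is the Weyl function of $-\partial_t^2-q$ on $(0,\infty)$. The Borg–Marchenko theorem [18] states that this function determines a real, integrable potential on the half-line. Hence $A$ determines $q$, and with it $f=q-JF[q]$. ∎

In particular, any finite collection of such waveforms, however large, can be distinguished at order $\epsilon$ once $\epsilon$ is small enough.

## VIII. Forward and Reverse Replay

For $J=0$, the waveform can be read directly from the synaptic output. Take a pulse probe $p\delta$ with $p\in\mathbb R$. Then $\psi=e^{-ikt}-p\sin(kt)/k$ for $t>0$. While $|p|t<1/2$, no neuron with $\eta<0$ fires, and the others fire at the rate

$$
\frac{k}{\pi|\psi|^2}=r_\eta+\frac p\pi\sin2kt+O(r_\eta p^2t^2).
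$$

By (24) and (25), the memory signal per unit probe amplitude is therefore

$$
P_f(t):=\partial_pM(t)\big|_{p=0}=-\frac a\pi\int_0^\infty gx_\eta e^{-\sigma/x_\eta}\,\xi(\eta)\sin(2\sqrt\eta\,t)\,d\eta . \tag{33}
$$

**Theorem 4.** *Let $J=0$ and $\sigma>0$. Let $v$ be an input of finite duration and $\delta_{t_0}$ a reference pulse at $t_0\ge0$. As $c\to0$, uniformly for bounded $t>0$,*

$$
\big(P_{c(\delta_{t_0}+v)}-P_{c\delta_{t_0}}-P_{cv}\big)(t)=\frac{2c^2}\pi\int_0^\infty h(\omega)\sin(\omega t)\int v(s)\sin(\omega|s-t_0|)\,ds\,d\omega+O\Big(|c|^3\log\frac1{|c|}\Big),
$$

*where*

$$
h(\omega)=\frac{a\,g(\eta)\,x_\eta\,e^{-\sigma/x_\eta}}{4\pi\omega}>0,\qquad \eta=\omega^2/4 .
$$

*Proof.* For a sample $f$ of finite duration, put $Q=\int|f|$. Iterating the integral equation for $\psi$ gives

$$
A_f=1+\frac1{2ik}\int f+\frac1{8k^2}\iint f(s)f(s')\big(e^{2ik|s-s'|}-1\big)ds\,ds'+\cdots,
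$$

where the term of order $j$ is bounded by $(Q/|k|)^j$. By (23), $\xi=-\pi^{-1}\operatorname{Im}\log A_f$ for $k>0$. Hence

$$
\xi=\frac1{2\pi k}\int f-\frac1{8\pi k^2}\iint f(s)f(s')\sin(2k|s-s'|)\,ds\,ds'+O\Big(\min\Big\{\frac{Q^2}{k^2},\frac{Q^3}{k^3}\Big\}\Big).
$$

For $k\ge4Q$, this follows from the series. For $k<4Q$, it follows from $|\xi|\le Q/(\pi k)$.

Since $|\sin2kt|\,d\eta\le4tk^2dk$, the remainder contributes $O(Q^3\log(1/Q))$ to (33). In the stated difference, only the cross term

$$
-\frac{c^2}{4\pi k^2}\int v(s)\sin(2k|s-t_0|)\,ds
$$

survives. Inserting it into (33) and setting $\omega=2k$ gives the result. ∎

If $h$ were equal to one, sine inversion would turn the leading term into $c^2[v(t_0+t)+v(t_0-t)]$. The actual response is the odd extension of this signal, passed through a filter with positive gain $h$ and no phase shift. A waveform that followed the reference is thus replayed forwards, and one that preceded it is replayed backwards. The filter depends on the delay $\sigma$, but not on the lag between reference and waveform.

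The results carry over to the purely facilitating synapses of [8], with $U_0=a\epsilon$ and $\tau_u=1/\epsilon$. The variable $X=(1-U)/(1-U_0)$ then obeys the synaptic equation in (1), and the efficacy of a spike is $1-(1-a\epsilon)^2X^-$. Accordingly, $x_\eta$ is replaced by $1-x_\eta$ in $F$, $G$ and $J_c$, and $\nu$ by $\delta_{z_0}/\pi-\nu$. The sign of $y$ is reversed in (24b) and (25), and hence so is the sign of the replay. The factor $(1-a\epsilon)^2$ adds a term that cancels between the trials in Step 3. The proofs are otherwise unchanged.

## IX. Conclusion

In this work, we determined the leading-order macroscopic memory of an infinite QIF network with slow pre-synaptic plasticity, for admissible stimuli and all couplings $J<J_c$. Each terminal records the extra spikes of its own neuron. Across a heterogeneous population, these counts form the spectral shift function of the total input. The phases mix during the delay, while the synaptic profile evolves by a linear equation that never maps two different profiles to the same one. Macroscopic probes can recover all of it.

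This gives a functional meaning to the distinction between pre- and post-synaptic STP drawn in [8]. With post-synaptic depression, the exact mean-field state consists of the firing rate, the mean voltage and one resource variable. No continuous map from an open subset of $\mathbb R^4$ to $\mathbb R^3$ is injective, so that network cannot separate even a four-parameter family of samples. With pre-synaptic depression, the same neurons and connectivity separate the infinite-dimensional family of Theorem 3.

Our results have several limits. The memory signal is of order $\epsilon$, the depletion caused by one spike. Theorems 2 and 3 establish uniqueness, but give no bound on the measurement precision needed for decoding. The explicit replay formula is proved only for weak stimuli without recurrent coupling. We have not treated finite networks, noise, or simultaneous depression and facilitation. How much of the stored waveform survives finite size and noise remains open.

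## References

[1] G. Mongillo, O. Barak, and M. Tsodyks, Science **319**, 1543 (2008).

[2] M. J. Wolff, J. Jochim, E. G. Akyürek, and M. G. Stokes, Nat. Neurosci. **20**, 864 (2017).

[3] M. Tsodyks, K. Pawelzik, and H. Markram, Neural Comput. **10**, 821 (1998).

[4] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[5] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[6] H. Taher, A. Torcini, and S. Olmi, PLoS Comput. Biol. **16**, e1008533 (2020).

[7] G. Mongillo and M. Tsodyks, *Synaptic encoding of time in working memory*, eLife reviewed preprint 107005.

[8] R. Gast, T. R. Knösche, and H. Schmidt, Phys. Rev. E **104**, 044310 (2021); arXiv:2101.06057.

[9] B. Pietras, P. Clusella, and E. Montbrió, *Low-dimensional model for adaptive networks of spiking neurons*, arXiv:2410.03657.

[10] Q. Cormier, E. Löcherbach, and V. Schmutz, *On large networks of integrate-and-fire neurons with short-term synaptic plasticity*, arXiv:2607.16017.

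[11] H. C. Longuet-Higgins, Nature **217**, 104 (1968).

[12] T. W. Mossberg, Opt. Lett. **7**, 77 (1982).

[13] E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, Chaos **18**, 037115 (2008); arXiv:0807.4499.

[14] D. V. Buonomano, J. Neurosci. **20**, 1129 (2000).

[15] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982).

[16] M. Sh. Birman and M. G. Krein, Sov. Math. Dokl. **3**, 740 (1962).

[17] P. Deift and E. Trubowitz, Commun. Pure Appl. Math. **32**, 121 (1979).

[18] F. Gesztesy and B. Simon, Commun. Math. Phys. **211**, 273 (2000).

[19] M. V. Klibanov and P. E. Sacks, J. Math. Phys. **33**, 3813 (1992).

[20] B. Fernandez, D. Gérard-Varet, and G. Giacomin, Ann. Henri Poincaré **17**, 1793 (2016).

[21] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations* (Cambridge University Press, 1990), Chap. 2, Theorem 4.1.
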